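\documentclass[letterpaper,10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\par\emph{#1. }}{\hfill$\blacksquare$\par}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{About the Least Order of Robust Regulators\\ with H\"older Continuous Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bin, Astolfi and Marconi showed that some nonlinear output regulation problems admit no smooth finite-dimensional regulator that is robust to unstructured perturbations. We ask how many states are needed if the regulator is only required to be H\"older continuous with a given exponent $\alpha<1$. We consider single-input-single-output plants of relative degree one, not necessarily minimum phase, whose nominal problem is solved by a smooth regulator along a nondegenerate, exponentially stable periodic orbit. The vector fields of both the plant and the exosystem are subject to arbitrary $C^r$-small perturbations. If $\alpha\le r/(r+1)$, the least order of a regulator achieving robust asymptotic regulation is $\alpha/(2-2\alpha)$, up to an additive constant independent of $\alpha$ and $r$. If $\alpha>r/(r+1)$, no finite order suffices.
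\end{abstract}

\section{Introduction}
\subsection{Problem Overview}
Consider an extended plant
\begin{equation}\label{plant}
\dot x=f(x,u),\qquad e=h(x),\qquad x(0)\in X,
\end{equation}
whose state collects those of an exosystem and of a plant, and a regulator of order $n_c$
\begin{equation}\label{reg}
\dot x_c=f_c(x_c,e),\quad u=h_c(x_c,e),\quad x_c(0)\in X_c\subset\R^{n_c}.
\end{equation}
The regulator is robust if it keeps the trajectories bounded and annihilates the steady-state error for all data $(f,h,X)$ near the nominal ones.

For linear systems with a known exosystem, robustness costs one copy of the exosystem per regulated output \cite{FW,Dav}. For minimum-phase nonlinear normal forms, the nominal problem is solved by a continuous regulator of finite order \cite{MPI}. Robustness, however, was conjectured in \cite{BAMP} to be out of reach. Bin, Astolfi and Marconi then exhibited a plant for which no $C^1$ regulator, of any order, is robust to $C^0$ perturbations \cite[Theorem~5]{BAM}. Their proof counts dimensions: a $C^1$ system needs $2N+1$ states to generate all small combinations of a bias and $N$ harmonics.

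The known alternatives are infinite-dimensional internal models \cite{APM19}, rejection of finitely many harmonics \cite{BAM,APM22}, and discontinuous feedback \cite{Lev}. A related obstruction has recently been found for linear time-varying systems \cite{ZZ}. Natarajan and Weiss, who studied nominal regulators of minimal order, observed that their bounds fail for discontinuous feedback \cite[Remark~4.6]{NW}.

Thus a smooth regulator may need infinitely many states where a discontinuous one needs very few. The framework of \cite{BAM} admits every continuous regulator, and so it raises a question that, to our knowledge, has not been considered: \emph{how does the least order of a robust regulator depend on its regularity?}

\subsection{A Motivating Example}
The counterexample of \cite{BAM} is the system
\begin{equation}\label{ex}
\dot w=\begin{pmatrix}0&1\\-1&0\end{pmatrix}w,\quad w(0)=(0,1),\quad \dot e=w_1+u .
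\end{equation}
If a small unknown $C^r$ function of $w$ is added to $\dot e$, then the regulator, running with $e=0$, must be able to generate a whole ball of $C^r$ signals.

Suppose that $f_c$ and $h_c$ are H\"older with exponent $r/(r+1)$, and look at a time window of length $\delta$. Knowing the initial state to accuracy $\delta^{r+1}$ determines $u$ on the window to accuracy $\delta^r$. So each state supplies $r+1$ digits in base $1/\delta$. On the other hand, to describe a smooth signal on the window to accuracy $\delta^r$, one needs $r$ digits of its value, $r-1$ digits of its derivative, and so on, for a total of $r(r+1)/2$. This suggests that $r/2$ states are necessary.

It is much less clear that any finite number is sufficient. We show that $\lceil r/2\rceil+8$ states are. For large $r$, this is about half the number of Taylor coefficients being reproduced.

\subsection{Contributions and Organization of the Paper}
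For plants of relative degree one with a periodic nominal steady state (Assumption~\ref{ass}), we determine the H\"older exponents for which a robust regulator exists, and its least order up to an additive constant (Theorem~\ref{main}). The lower bounds extend the impossibility result of \cite{BAM} and make it quantitative. The upper bound shows that finite dimensionality alone does not prevent robust asymptotic regulation, in the exact sense of \cite{BAM}, even when the period of the exosystem is perturbed.

Several tools come from elsewhere. The counting of smooth functions and their coding by rounded Taylor polynomials are due to Kolmogorov and Tikhomirov \cite{KT}; entropy serves as an obstruction to control also in \cite{Shi}. The multiscale sums that we use are inspired by Assouad's embedding \cite{Ass} and Laakso's branching spaces \cite{Laa}. Storing a signal in one real number appears in the universal approximating equation of \cite{BP}. Error-driven search among controllers goes back to M\aa rtensson \cite{Mar}, and our trapping argument is of the type developed in \cite{Tyu}. The new ingredients are an encoding that attains the digit count above, and a H\"older term that keeps the steady-state solutions unique.

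Section~\ref{s:pre} recalls the definitions, and Section~\ref{s:frame} states the result. Section~\ref{s:low} proves the lower bounds, and Section~\ref{s:up} constructs the regulator. The technical proofs are in the Appendix.

\section{Preliminaries}\label{s:pre}
\subsection{Notation and Basic Definitions}
We let $\T:=\R/\Z$ and $y_+:=\max\{y,0\}$. Vectors carry the maximum norm $|\cdot|$, and $\|\cdot\|$ is the uniform norm. The vector $[z]^\alpha$ has entries $|z_i|^\alpha\operatorname{sign}z_i$. The letters $c,C$ denote positive constants that may change from line to line.

The regulator \eqref{reg} is \emph{$\alpha$-H\"older} if $f_c$ and $h_c$ are $\alpha$-H\"older on bounded sets. For $\alpha\in(0,1)$ we set
\[
\rho:=\alpha/(1-\alpha),
\]
so that $\alpha\le r/(r+1)$ if and only if $\rho\le r$. We use McShane's theorem \cite{McS}: a bounded $\alpha$-H\"older real function on a subset of a metric space has a bounded $\alpha$-H\"older extension to the whole space.

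\subsection{Limit Sets and Robustness}
We follow \cite{BAM}. Let $F:=(f,h)$, and let $X$ and $X_c$ be nonempty and compact. Let $\mathcal R^t$ be the set of values taken at times $\ge t$ by the solutions of \eqref{plant}--\eqref{reg}. The loop is \emph{uniformly ultimately bounded} if some $\mathcal R^t$ is nonempty and bounded. Its \emph{limit set} is $\Omega:=\bigcap_t\overline{\mathcal R^t}$, and its \emph{steady-state trajectories} are all the maximal solutions originating in $\Omega$.

The regulator is \emph{robust} at $(F^\circ,X^\circ)$ if, for every $(F,X)$ in some neighborhood of this pair, the loop is uniformly ultimately bounded and $e\equiv0$ on every steady-state trajectory. This is the $\mathcal P_0$-robustness of \cite[Definition~6]{BAM}. For a non-Lipschitz regulator it asks more than uniform convergence of $e$ to zero, since a solution branching off $\Omega$ also counts as a steady-state trajectory.

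\section{The Framework and the Main Result}\label{s:frame}
\subsection{Plants and Perturbations}
Let $x=(w,\zeta,\xi)\in\R^{n_w}\times\R^{n_\zeta}\times\R$ and $u\in\R$. The nominal data $F^\circ=(f^\circ,h^\circ)$ are $C^\infty$ and have the normal form
\begin{equation}\label{nf}
\begin{aligned}
\dot w&=s(w),&\dot\zeta&=f_0(w,\zeta,\xi),\\
\dot\xi&=q(w,\zeta,\xi)+b(w,\zeta,\xi)u,\quad& e&=\xi,
\end{aligned}
\end{equation}
where $b$ never vanishes. We assume that the nominal problem has been solved.

\begin{assumption}\label{ass}
There is a $C^\infty$ regulator
\[
\dot\eta=f_c^\circ(\eta,e),\quad u=h_c^\circ(\eta,e),\quad \eta(0)=\eta_0\in\R^{n_\eta},
\]
whose interconnection with \eqref{nf} has an exponentially stable periodic orbit $\Gamma^\circ$, of least period $T^\circ$, with a domain of attraction containing $X^\circ\times\{\eta_0\}$. A solution $(w^\circ,\zeta^\circ,\xi^\circ,\eta^\circ)$ on $\Gamma^\circ$ satisfies the following:
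\begin{enumerate}
\item $\xi^\circ\equiv0$, $w^\circ$ is not constant, and $\eta^\circ$ has least period $T^\circ$.
\item The number $1$ is a simple Floquet multiplier of $(w^\circ,\zeta^\circ)$, seen as a $T^\circ$-periodic solution of the zero dynamics $\dot w=s(w)$, $\dot\zeta=f_0(w,\zeta,0)$.
\end{enumerate}
\end{assumption}

Item 2 is a non-resonance condition, and it allows unstable zero dynamics.

Fix a compact set $\mathbf P$ whose interior contains the closure of the set of values of $(x,u)$ along the nominal solutions from $X^\circ\times\{\eta_0\}$. The weak $C^r$ topology is that of uniform convergence on $\mathbf P$ of the derivatives up to order $r$. For an integer $r\ge0$, we consider two spaces of data:
\begin{itemize}
\item $\cF_r$, in which $h=h^\circ$, and $f$ ranges in $C^r$ with the weak $C^r$ topology;
\item $\cF_r'$, in which $(f,h)$ ranges in $C^{r+1}$ with the weak $C^{r+1}$ topology.
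\end{itemize}
The perturbations may change the exosystem and destroy the normal form. The extra derivative in $\cF_r'$ reflects the fact that $h$ is differentiated once in computing the error-zeroing input. The sets $X$ carry the Hausdorff topology.

\subsection{The Least Order}
For either space, let $n^\star(\alpha,r)$ be the least order of an $\alpha$-H\"older regulator that is robust at $(F^\circ,X^\circ)$, with $n^\star=\infty$ if there is none.

\begin{theorem}\label{main}
Suppose that Assumption~\ref{ass} holds, and let $\alpha\in(0,1)$. Then the following hold for both $\cF_r$ and $\cF_r'$.
\begin{enumerate}
\item If $\alpha\le r/(r+1)$, then
\[
-n_\zeta\le n^\star(\alpha,r)-\left\lceil\frac{\alpha}{2(1-\alpha)}\right\rceil\le n_\eta+6 .
\]
\item If $\alpha>r/(r+1)$, then $n^\star(\alpha,r)=\infty$.
\item If $r=0$, no continuous regulator \eqref{reg} is robust.
\end{enumerate}
\end{theorem}

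Thus the smoothness of the perturbations decides whether a robust regulator exists, but its order is essentially determined by $\alpha$ alone. The order diverges as $\alpha\to1$, and no locally Lipschitz regulator is robust for any $r$.

\begin{example}
Add $(1-w_1^2-w_2^2)w$ to the exosystem of \eqref{ex}. The unit circle becomes an exponentially stable cycle, and the solution from $(0,1)$ does not change. Take
\[
\dot\eta_1=\eta_2,\qquad\dot\eta_2=-\eta_1+e,\qquad u=-\eta_2-e .
\]
For $w=0$, the derivative of $e^2+\eta_1^2+\eta_2^2$ is $-2e^2$, so the linear $(e,\eta)$-subsystem is Hurwitz by LaSalle's principle. Its response to $w_1=\sin t$ is $e=0$, $\eta=(-\cos t,\sin t)$. Assumption~\ref{ass} therefore holds with $n_\eta=2$ and $n_\zeta=0$, and
\[
\lceil\rho/2\rceil\le n^\star(\alpha,r)\le\lceil\rho/2\rceil+8\qquad\text{if }\rho\le r .
\]
The proof of the lower bounds perturbs neither $s$ nor $X^\circ$. Hence the same conclusions hold for \eqref{ex} itself, with its exosystem and $w(0)$ kept nominal.
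\end{example}

\section{Lower Bounds}\label{s:low}
The following result is a H\"older counterpart of \cite[Proposition~4]{BAM}. It does not require uniqueness of solutions, and it is proved in Appendix~\ref{a:gen}.

\begin{proposition}\label{gen}
Let $f_g$ and $h_g$ be continuous, and let $t_1>0$. Suppose that every function in some ball of $C^r([0,t_1])$ is the output $d$ of a solution of
\begin{equation}\label{generator}
\dot x_g=f_g(t,x_g),\qquad d=h_g(t,x_g),\qquad x_g\in\R^m .
\end{equation}
Then $r\ge1$. If $f_g$ and $h_g$ are $\alpha$-H\"older in $x_g$ on bounded sets, uniformly in $t$, then $r\ge\rho$ and $m\ge\rho/2$.
\end{proposition}

\begin{proof}[Proof of the lower bound and of Items 2 and 3 of Theorem~\ref{main}]
Let \eqref{reg} be continuous and robust. Choose $t_1>0$ smaller than the least period of $w^\circ$.

In the case of $\cF_r$, subtract $\tilde q(w)$ from $\dot\xi$, with $\tilde q$ small in $C^r$, and set $d(t):=\tilde q(w^\circ(t))$. In the case of $\cF_r'$, replace $\xi$ by $\xi-\tilde q(w)$ in the arguments of $f^\circ$ and $h^\circ$, with $\tilde q$ small in $C^{r+1}$, and set $d(t):=\frac{d}{dt}\tilde q(w^\circ(t))$. In both cases, when $w=w^\circ$ we have
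\[
\dot\zeta=f_0(w^\circ,\zeta,e),\quad \dot e=q(w^\circ,\zeta,e)+b(w^\circ,\zeta,e)u-d .
\]
Since $w^\circ$ embeds $[0,t_1]$ smoothly, the functions $d$ obtained in this way fill a ball of $C^r([0,t_1])$.

For each such perturbation, robustness gives a bounded complete solution from $X^\circ\times X_c$. Its $w$-component converges to the orbit of $w^\circ$. By the Arzel\`a--Ascoli theorem, suitable time shifts of it converge to a solution lying in $\Omega$ with $w=w^\circ$. On this solution $e\equiv0$. Hence $x_g:=(\zeta,x_c)$ satisfies
\begin{align*}
\dot x_g&=\big(f_0(w^\circ(t),\zeta,0),\,f_c(x_c,0)\big),\\
d&=q(w^\circ(t),\zeta,0)+b(w^\circ(t),\zeta,0)\,h_c(x_c,0).
\end{align*}
This system does not depend on $\tilde q$, and Proposition~\ref{gen} applies with $m=n_\zeta+n_c$.
\end{proof}

\section{Regulators with H\"older Internal Models}\label{s:up}
In this section $r\ge1$ and $\alpha=r/(r+1)$.

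\begin{theorem}\label{up}
Under Assumption~\ref{ass}, there is an $\alpha$-H\"older regulator of order $n_\eta+\lceil r/2\rceil+6$, with $X_c$ a single point, that is robust at $(F^\circ,X^\circ)$ for both $\cF_r$ and $\cF_r'$.
\end{theorem}

The upper bound of Theorem~\ref{main} follows by applying Theorem~\ref{up} with $\lceil\rho\rceil$ in place of $r$. Indeed, robustness is preserved when $r$ increases, the H\"older property is preserved when the exponent decreases, and $\lceil\lceil\rho\rceil/2\rceil=\lceil\rho/2\rceil$.

The construction has four steps. We first show that each perturbed plant is regulated by some correction of the nominal regulator. We then build one H\"older system that generates all the corrections. Next, we let a real parameter select one of them, and finally we let the error tune this parameter.

\subsection{Correcting the Nominal Regulator}
The curve $\eta^\circ$ is a periodic orbit of $f_c^\circ(\cdot,0)$, hence an embedded circle. On a neighborhood of it there is a smooth phase map $\Phi$, with values in $\T$, such that $\Phi(\eta^\circ(t))=t/T^\circ$. Let $\psi$ be a smooth cutoff with values in $[0,1]$, compactly supported in this neighborhood and equal to $1$ near the circle.

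Let $\cB$ be the set of pairs $V=(V^1,V^2)$ in which $V^1\in C^r(\T)$ has derivatives of orders $0,\dots,r$ bounded by $1$, and $V^2\in[-1,1]$ is constant. Given $C_0\ge1$, let $\cV\supset\cB$ be the set of maps $\T\to\R^2$ whose uniform norm and Lipschitz constant are at most $C_0$. For a continuous path $t\mapsto v_t\in\cV$, consider \eqref{plant} in closed loop with
\begin{equation}\label{aux}
\begin{aligned}
u&=h_c^\circ(\eta,e)+\varepsilon\psi(\eta)v_t^1(\Phi(\eta)),\\
\dot\eta&=\big(1+\varepsilon\psi(\eta)v_t^2(\Phi(\eta))\big)f_c^\circ(\eta,e),\qquad\eta(0)=\eta_0 .
\end{aligned}
\end{equation}
The first component corrects the waveform, and the second corrects the period. The next lemma is proved in Appendix~\ref{a:aux}.

\begin{lemma}\label{l:aux}
For each $C_0$ there are $\varepsilon,c_1,C_1>0$, $t_*\ge1$ and a neighborhood $\cN$ of $(F^\circ,X^\circ)$ such that the following hold for all $(F,X)\in\cN$ and all paths $v$.
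\begin{enumerate}
\item The solutions of \eqref{plant}, \eqref{aux} are complete, and $x,\eta,e,\dot e$ are uniformly bounded. For $t\ge t_*$, $\eta(t)$ lies in a fixed compact subset of the interior of $\{\psi=1\}$.
\item There is a continuous $E:\cV\to[0,\infty)$, depending only on $F$, such that for all $V\in\cV$ and $t_0\ge0$
\begin{align}
|e(t)|&\le E(V)+\mathcal E,&& t\ge t_0,\label{eup}\\
\max_{[t-2T^\circ,t]}|e|&\ge E(V)-\mathcal E,&& t\ge t_0+2T^\circ,\label{elow}
\end{align}
where
\[
\mathcal E:=C_1\Big(\exp(-c_1(t-t_0))+\sup_{t'\in[t_0,t]}\|v_{t'}-V\|\Big).
\]
\item $E(V)=0$ for some $V\in\cB$.
\end{enumerate}
\end{lemma}

\subsection{Generating All the Corrections}
\emph{Codes.} Let $\lambda$ be a large integer, fixed below, and let $\delta_k:=\lambda^{-k}$. Given $V\in\cB$, a level $k\ge1$ and a grid point $j\delta_k\in\T$, define the integers
\[
m_i:=\Big\lfloor\frac{(V^1)^{(i)}(j\delta_k)}{i!\,\delta_k^{r-i}}\Big\rfloor\quad(0\le i<r),\qquad m_*:=\Big\lfloor\frac{V^2}{\delta_k^r}\Big\rfloor,
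\]
and the rounded Taylor polynomial
\[
P_{k,j}(\varphi):=\delta_k^r\Big(\sum_{i<r}m_i(\varphi/\delta_k-j)^i,\ m_*\Big).
\]
A \emph{node of depth $k$} is a family $(P_{k',j})_{k'\le k,\,j}$ arising from some $V\in\cB$. There are finitely many nodes of each depth. A \emph{code} $a$ is an infinite family $(P_{k,j})$ all of whose truncations $a|k$ are nodes. Every $V\in\cB$ has a code, and every node extends to a code.

We attach two finite pieces of information to these polynomials. The \emph{innovation} between $j$ and $j+1$ is $\delta_k^{-r}(P_{k,j+1}-P_{k,j})$, seen as a polynomial in $\varphi/\delta_k-j$. Its coefficients are integers, and by Taylor's formula they are bounded in terms of $r$ only. We number the possible innovations by $1,\dots,M$, where $M$ depends only on $r$.

The \emph{label} of $P_{k,j}$ is the list of residues of $m_i$ modulo $A\lambda^{r-i}$ and of $m_*$ modulo $A\lambda^r$. To choose the integer $A$, suppose that two elements of $\cB$ share a polynomial of level $k-1$ based within $2\delta_{k-1}$ of $j\delta_k$, or that $k=1$. By Taylor's formula, their $i$-th derivatives at $j\delta_k$ differ by at most $C\delta_{k-1}^{r-i}$, with $C$ depending only on $r$. Thus some $A=A(r)$ ensures that, in this situation,
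\begin{equation}\label{hash}
\text{equal labels imply equal polynomials }P_{k,j}.
\end{equation}

There are $A^{r+1}\lambda^{r(r+3)/2}$ labels. Set
\[
N:=\lceil r/2\rceil+1,\qquad\Lambda:=96M,\qquad D:=\lambda^{r+1}/24,
\]
and let $\lambda\ge24^NA^{r+1}$ be a multiple of $2\Lambda$. Since $(r+1)N\ge r(r+3)/2+1$, we can identify the labels with distinct points of $\{1,\dots,D\}^N$. This count determines the order of the regulator.

\emph{Changing labels without collisions.} For labels $\ell,\ell'$, there are smooth paths $y_{\ell,\ell'}:[0,1]\to[0,D]^{N+1}$ from $(\ell,0)$ to $(\ell',0)$, constant near the endpoints, such that at all times
\begin{equation}\label{braid}
|y_{\ell,\ell'}-y_{\bar\ell,\bar\ell'}|\ge1\quad\text{if }\ell\ne\bar\ell\text{ and }\ell'\ne\bar\ell' .
\end{equation}
Indeed, give each initial label $\ell$ its own time slot. In this slot, move along segments from $(\ell,0)$ to $(\ell,1)$, then to $(\ell',1)$, and then to $(\ell',2)$. After the last slot, lower all the paths to height $0$ simultaneously.

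\emph{The functions attached to a code.} The \emph{transition intervals} of level $k$ are the open intervals $J$ with centers $c_J=(j+\frac12)\delta_k$ and half-width $l_k:=\delta_k/\Lambda$. Let $a_J\in\{1,\dots,M\}$ be the corresponding innovation of the code $a$.

Define $y_k$ and $U_k$ on $\T$ as follows. Between the middle halves of the two transition intervals adjacent to $j\delta_k$, let $y_k:=(\ell,0)$, where $\ell$ is the label of $P_{k,j}$, and let $U_k:=P_{k,j}$. On the closed middle half of $J$, let $y_k$ follow the rescaled path between the two labels, and let $U_k$ pass from $P_{k,j}$ to $P_{k,j+1}$ by a fixed, rescaled, smooth convex interpolation. Set $U_0:=0$.

A variable $\tau\in[0,1]$ switches the levels on one at a time. Let $\omega(\nu)$ equal $1$ on $[0,1]$, $\nu(2-\nu)$ on $[1,2]$, and $0$ for $\nu\ge2$. Put $\omega_k:=\omega(\tau/\delta_k)$. Level $k$ is \emph{active} if $\tau<2\delta_k$, in which case $\omega_j=1$ for all $j<k$. For $p=(\varphi,\tau)$ and $J$ of level $k$, let
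\[
\sigma_J(p):=\omega_k\,\big(l_k^2-(\varphi-c_J)^2\big)_+/l_k ,
\]
and define
\begin{align*}
Z_a^0(p)&:=\sum_Ja_J\,\sigma_J(p)^{r+1},\\
Z_a^1(p)&:=\sum_{k\ge1}(\omega_k\delta_k)^{r+1}y_k(\varphi),\\
V_a(p)&:=\sum_{k\ge1}\omega_k^{r+1}\big(U_k(\varphi)-U_{k-1}(\varphi)\big).
\end{align*}
The vector $Z_a:=(Z^0_a,Z^1_a)\in\R^{N+2}$ will be the state of the internal model. Its part $Z_a^1$ stores the current labels, while new information enters through the scalar $Z_a^0$. The following result is proved in Appendix~\ref{a:enc}.

\begin{proposition}\label{enc}
The following hold, with constants independent of the codes and of $k$.
\begin{enumerate}
\item $V_a$ and $Z_a$ are bounded and Lipschitz, and $Z_a$ is $C^1$. Their values at $p$ depend only on the active levels, and the levels above $k$ contribute at most $C\delta_k^r$. If $a$ is the code of $V\in\cB$, then $V_a(\cdot,0)=V$.
\item There are bounded $\alpha$-H\"older maps $G^0,G^1,H$ such that, for all $a$ and $p$,
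\begin{gather*}
\nabla Z_a^0(p)=G^0(p,Z^0_a(p)),\quad \nabla Z_a^1(p)=G^1(p,Z_a(p)),\\
V_a(p)=H(p,Z_a(p)).
\end{gather*}
\item For $\iota\in\{0,1\}$ and $k\ge1$, there are uniformly Lipschitz functions $\beta^\iota_k(p)\in[0,\delta_k]$ with the following property. Given codes $a,a'$, put $\Delta_\iota:=|Z^\iota_a(p)-Z^\iota_{a'}(p)|$ and $B:=\beta_k^\iota(p)^{r+1}$. Then
\[
\Delta_\iota\le B/2,\ \text{ or }\ \Delta_\iota\ge3B,\ \text{ or }\ (\iota=1\text{ and }\Delta_0\ge cB).
\]
The first alternative holds if $a$ and $a'$ coincide on all the active levels up to $k$.
\end{enumerate}
\end{proposition}

We write $G:=(G^0,G^1)$. We fix $C_0$ so that $|H|\le C_0$ and $V_a(\cdot,\tau)\in\cV$ for all $a$ and $\tau$, and we take the constants of Lemma~\ref{l:aux} for this $C_0$.

\subsection{Selecting a Correction}
Along a curve $p(t)$, every $Z_a(p(t))$ solves $\dot z=G(p,z)\dot p$. These solutions branch, and we must select one of them.

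Assign to each node $\mathsf n$ a nondegenerate closed interval $I_{\mathsf n}\subset(\frac12,1)$. Intervals of equal depth are taken disjoint, and those of the children of $\mathsf n$ lie in the interior of $I_{\mathsf n}$. Let $\chi_{\mathsf n}:\R\to[0,1]$ be smooth, supported in $I_{\mathsf n}$, and equal to $1$ on the intervals of the children. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $(\theta,\gamma)\in\R\times[0,1]$, define
\[
L(\theta,\gamma):=\sum_{k\ge1}\chi(2^k\gamma)\!\!\sum_{\mathsf n\text{ of depth }k}\!\!\chi_{\mathsf n}(\theta),\qquad\hat\tau:=\lambda^{-L},
\]
with $\lambda^{-\infty}:=0$. If a term of the outer sum is positive, all the previous ones equal $1$. Hence $\min\{L,k\}$ is the $k$-th partial sum. It follows that $\hat\tau$ is continuous, and it is smooth for $\gamma>0$.

A code $a$ is \emph{admissible} for $(\theta,\tau)$ if $\theta\in I_{a|k}$ for every active level $k$. Admissible codes exist when $\tau=\hat\tau(\theta,\gamma)$, because $\hat\tau<2\delta_k$ implies $L>k-1$. They all coincide on the active levels, so we may use any of them to define
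\[
V_{\theta,\gamma}:=V_a(\cdot,\hat\tau(\theta,\gamma)),\qquad Z_{\theta,\gamma}:=Z_a(\cdot,\hat\tau(\theta,\gamma)).
\]
For $\theta\le\frac12$ we have $\hat\tau=1$, and both functions vanish. Every $V\in\cB$ equals $V_{\theta,0}$ for any $\theta$ common to the intervals of its code.

Given $(\theta_0,\gamma_0)$, take a code $a$ passing through all the nodes whose intervals contain $\theta_0$. For fixed $k$ and $\theta$ near $\theta_0$, an interval of depth at most $k$ that contains $\theta$ also contains $\theta_0$. By Item~1 of Proposition~\ref{enc}, $V_{\theta,\gamma}$ and $Z_{\theta,\gamma}$ are therefore continuous in $(\theta,\gamma)$ for the uniform norm. In particular,
\begin{equation}\label{mod}
\|V_{\theta,\gamma}-V_{\theta',0}\|\le\mu(|\theta-\theta'|+\gamma)
\end{equation}
for a nondecreasing $\mu$ with $\mu(0^+)=0$. Moreover, if $\gamma_0>0$, only finitely many levels are active near $(\theta_0,\gamma_0)$, so the single code $a$ is admissible on a whole neighborhood.

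The next lemma, proved in Appendix~\ref{a:uni}, removes the branching. Its last term serves only during the initial transient.

\begin{lemma}\label{uni}
There is an $\alpha$-H\"older map $R(p,\theta,z)$, vanishing at $z=Z_a(p)$ whenever $a$ is admissible for $(\theta,\tau)$, such that for each $Y>0$ there is $K>0$ with the following property.

Let $\theta(t)$ be continuous, and let $p(t)$ be $C^1$ with $|\dot p|\le Y$. Suppose that each time has a neighborhood on which a single code $a$ is admissible, and let $Z(t):=Z_a(p(t))$. Then, for every $K'\ge0$, $Z(t)$ is the only forward solution of
\[
\dot z=G(p,z)\dot p+KR(p,\theta,z)-K'(2\tau-1)_+[z]^\alpha
\]
with $z(t_0)=Z(t_0)$.
\end{lemma}

\subsection{The Regulator}
For $j\ge2$, set
\[
e_j:=C_1\big(\exp(-c_1(j-1))+\mu(2^{1-j}+\exp(2-j))\big),
\]
which decreases to zero, and define
\[
g(e):=\frac1{t_*}\sum_{j\ge2}8^{-j}\min\{1,(|e|-e_j)_+\}.
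\]
The function $g$ is Lipschitz and positive for $e\ne0$. It satisfies $g\le1/(4t_*)$, and $g(e)\le8^{-j}/7$ if $|e|\le e_j$.

Let $Q(\gamma)\ge1$ be a nonincreasing bound on the first two derivatives of $\hat\tau$ on $\R\times[\gamma,1]$, and put $\kappa(\gamma):=\int_0^\gamma d\gamma'/Q(\gamma')$. Then $\kappa$ is increasing and Lipschitz, and $\kappa(\gamma)\le\gamma/Q(\gamma)$. Consequently $\kappa\nabla\hat\tau$, extended by zero to $\gamma=0$, is Lipschitz.

With $p:=(\Phi(\eta),\tau)$, the regulator is
\begin{equation}\label{full}
\begin{aligned}
u&=h_c^\circ(\eta,e)+\varepsilon\psi(\eta)H^1(p,z),\\
\dot\eta&=\big(1+\varepsilon\psi(\eta)H^2(p,z)\big)f_c^\circ(\eta,e),\\
\dot\theta&=\kappa(\gamma)g(e),\qquad\dot\gamma=-\kappa(\gamma)\gamma,\\
\dot\tau&=\kappa(\gamma)\big(g(e)\,\partial_\theta\hat\tau-\gamma\,\partial_\gamma\hat\tau\big),\\
\dot z&=\psi(\eta)\big(G(p,z)\dot p+KR(p,\theta,z)\big)\\
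&\qquad-K'(2\tau-1)_+[z]^\alpha ,
\end{aligned}
\end{equation}
initialized at $(\eta,\theta,\gamma,\tau,z)=(\eta_0,0,1,1,0)$. Here $\dot p$ stands for the expression obtained from the equations of $\eta$ and $\tau$, and $\gamma$ is saturated to $[0,1]$ on the right-hand sides.

In \eqref{full}, the H\"older maps are multiplied but never composed with each other. So the regulator is $\alpha$-H\"older. Its order is $n_\eta+3+(N+2)=n_\eta+\lceil r/2\rceil+6$.

Let $\bar e$ be the bound on $|e|$ from Lemma~\ref{l:aux}. Let $Y$ bound $|\dot p|$ for $\eta$ in the support of $\psi$ and $|e|\le\bar e+1$, and take $K$ from Lemma~\ref{uni}. For $\tau=1$, both $G$ and $R$ vanish at $z=0$, so they are bounded by $C|z|^\alpha$. We can thus choose $K'$ such that
\begin{equation}\label{trans}
z^\top\dot z\le0\qquad\text{if }\tau=1\text{ and }|e|\le\bar e+1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{up}]
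Fix $(F,X)\in\cN$. Call \emph{reduced system} the closed loop in which the equations of $\tau$ and $z$ are replaced by
\begin{equation}\label{graph}
\tau=\hat\tau(\theta,\gamma),\qquad z=Z_{\theta,\gamma}(\Phi(\eta)),
\end{equation}
with $z=0$ when $\tau=1$. It is locally Lipschitz for $\gamma>0$, and its $(x,\eta)$-part is \eqref{plant}, \eqref{aux} with $v_t=V_{\theta(t),\gamma(t)}$. The function $\gamma(t)$ is the same for all solutions, is positive, and tends to zero. The slow time $\varsigma:=-\log\gamma$ thus tends to infinity, with $\dot\varsigma=\kappa(\gamma)\le1$ and $d\theta/d\varsigma=g(e)$.

By Lemma~\ref{l:aux} and \eqref{mod}, there is a least $\theta^\star\in[\frac12,1]$ with $E(V_{\theta^\star,0})=0$.

\emph{Step 1: in the reduced system, $\theta$ never reaches $\theta^\star$.} Let $t_j$ be the first time at which $\theta^\star-\theta=2^{-j}$, $j\ge1$. We claim that $\varsigma(t_{j+1})-\varsigma(t_j)\ge j$ whenever $t_{j+1}$ is finite. For $j=1$, this follows from $g\le1/4$.

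For $j\ge2$, induction gives $t_j-t_{j-1}\ge j-1$ and $\gamma(t_{j-1})\le\exp(2-j)$. Apply \eqref{eup} and \eqref{mod} with $t_0=t_{j-1}$ and $V=V_{\theta^\star,0}$. We get $|e|\le e_j$ on $[t_j,t_{j+1}]$. Hence this passage takes a slow time of at least $7\cdot8^j\,2^{-j-1}\ge j$, as claimed. Therefore $t_{j+1}\ge j$ for all $j$, and $\theta(t)<\theta^\star$ for all $t$.

\emph{Step 2: in the reduced system, $e\to0$ uniformly from $X$.} By \eqref{eup}, it suffices to show that $v_t\to V_{\theta^\star,0}$ uniformly. If $\theta^\star=\frac12$, then $v_t=0=V_{\theta^\star,0}$ for all $t$.

Otherwise, $E(V_{\theta,0})>0$ on $[0,\theta^\star)$. Fix $\bar\theta\in(0,\theta^\star)$, and let $2\underline e>0$ be the minimum of $E(V_{\theta,0})$ on $[0,\bar\theta]$. Choose $S\ge2T^\circ$ with $C_1\exp(-c_1S)\le\underline e/2$. Both $\gamma$ and $\dot\theta$ tend to zero uniformly. So, for $t_0$ beyond a uniform threshold, \eqref{elow} with $V=V_{\theta(t_0),0}$ shows that $|e|$ reaches $\underline e$ in $[t_0,t_0+S]$ whenever $\theta(t_0)\le\bar\theta$.

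Since $\dot e$ is uniformly bounded, $\theta$ then grows by at least $c\,\kappa(\gamma(t_0+S))$ on this window. The function $\kappa(\gamma(t))$ is decreasing and has infinite integral. Hence $\theta$ exceeds $\bar\theta$ within a uniform time. Thus $\theta\to\theta^\star$ uniformly, and \eqref{mod} concludes the step.

\emph{Step 3: every solution of the full loop solves the reduced system.} The identity $\tau=\hat\tau(\theta,\gamma)$ holds initially and is preserved by \eqref{full}. Suppose that a solution satisfies \eqref{graph} up to a time $t_0\ge0$.

If $t_0<t_*$, then $\theta<\frac12$ and $\tau=1$ near $t_0$, and $z$ stays zero a little longer by \eqref{trans}. If $t_0\ge t_*$, then $\psi(\eta)=1$ near $t_0$ by Lemma~\ref{l:aux}, and \eqref{graph} persists a little longer by Lemma~\ref{uni}. So \eqref{graph} holds for all times. All the solutions are therefore complete and uniformly bounded.

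\emph{Step 4: the steady-state trajectories.} By continuity, every point of $\Omega$ satisfies $e=0$, $\gamma=0$ and \eqref{graph}, and has $\eta$ in the interior of $\{\psi=1\}$. Along any solution from such a point, $\gamma$, $\theta$ and $\tau$ are constant. Lemma~\ref{uni} gives \eqref{graph} for a short time, during which $(x,\eta)$ solves the locally Lipschitz system \eqref{plant}, \eqref{aux} with $v_t\equiv V_{\theta,0}$. Forward solutions are thus locally unique at every point of $\Omega$.

By the Arzel\`a--Ascoli theorem, from each point of $\Omega$ there starts a complete solution that stays in $\Omega$. It is then the only one, and $e\equiv0$ along it.
\end{proof}

\section{Conclusions}
Under Assumption~\ref{ass}, the obstruction found in \cite{BAM} is the limiting case of a trade-off between regularity and order. An $\alpha$-H\"older regulator can be robust to $C^r$ perturbations of the vector field exactly when $\alpha\le r/(r+1)$, and it then needs $\alpha/(2-2\alpha)+O(1)$ states.

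The regulator \eqref{full} proves that these bounds are sharp, and it is not meant for implementation. It uses unlimited precision and an exact initialization. We give no convergence rate and make no claim about measurement noise. The exact additive constant, higher relative degrees and non-periodic steady states remain open.

\appendix
\subsection{Proof of Proposition~\ref{gen}}\label{a:gen}
Let $\cS_j$ be the set of outputs of the solutions of \eqref{generator} with $|x_g|\le j$ on $[0,t_1]$. By the Arzel\`a--Ascoli theorem, $\cS_j$ is compact in $C^0$, so $\cS_j\cap C^r$ is closed in $C^r$. By Baire's theorem, some $\cS=\cS_j$ contains a ball of $C^r$. A compact set contains no ball of $C^0$, and hence $r\ge1$.

Assume now the H\"older property. Let $\delta>0$ be small and $\epsilon:=\delta^{\rho+1}$, so that $\epsilon^{1-\alpha}=\delta$ and $\epsilon^\alpha=\delta^\rho$. Partition $\R^m$ into cubes of side $\epsilon$. The distance $\Delta$ between two of the solutions defining $\cS$ satisfies $\dot\Delta\le C\Delta^\alpha$ almost everywhere. If they lie in the same cube at time $t$, then
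\[
\Delta\le(\epsilon^{1-\alpha}+C\delta)^{1/(1-\alpha)}\le C\epsilon\quad\text{on }[t,t+\delta].
\]
So their outputs differ by at most $C\delta^\rho$ on this interval, and the cube at time $t$ leaves at most $C$ choices for the cube at time $t+\delta$. Consequently, for an integer $n\ge1$ with $n\delta\le t_1$, the set $\cS$ is covered by at most
\begin{equation}\label{count}
C^n\delta^{-m(\rho+1)}
\end{equation}
classes, each of diameter at most $C\delta^\rho$ on $[0,n\delta]$.

Take $\delta=t_1/n$. By adding disjointly supported bumps to the center of the ball, we find $2^k$ elements of $\cS$ at mutual distance at least $ck^{-r}$. Suppose that $r<\rho$, and let $k=\lceil n\log n\rceil$. For large $n$, these elements lie in different classes, and they outnumber \eqref{count}. Hence $r\ge\rho$.

Now take $n=1$. Add to the center of the ball the polynomials $\sum_{0\le i<\rho}c_it^i$ with $|c_i|\le c$ and $c_i\in C_2\delta^{\rho-i}\Z$. Rescale $[0,\delta]$ to $[0,1]$ and use the equivalence of norms on polynomials of bounded degree. For a large constant $C_2$, this shows that the resulting functions lie in different classes. Their number is at least $c\prod_i\delta^{-(\rho-i)}$. Letting $\delta\to0$, we obtain
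\[
m(\rho+1)\ge\sum_{0\le i<\rho}(\rho-i)=\frac{\rho(\rho+1)+\{\rho\}(1-\{\rho\})}2 ,
\]
where $\{\rho\}$ is the fractional part of $\rho$. Hence $m\ge\rho/2$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{l:aux}}\label{a:aux}
Near $\Gamma^\circ$, choose smooth coordinates $(\vartheta,y)$, with $\vartheta\in\R/T^\circ\Z$, such that $\Gamma^\circ=\{y=0\}$ and $\dot\vartheta=1$ on it. The nominal loop reads $dy/d\vartheta=\mathcal A(\vartheta)y+O(|y|^2)$. The transition matrix of $\mathcal A$ is bounded by $C_3\exp(-2c_3(\vartheta-\vartheta_0))$ for some $C_3\ge1$ and $c_3>0$.

For small $\varepsilon$ and $\cN$, the vector field of \eqref{plant}, \eqref{aux} with $v_t\equiv V\in\cV$ is arbitrarily close to the nominal one near the nominal solutions. This holds in the uniform and Lipschitz norms, uniformly in $V$. Choose first a thin tube $|y|\le\bar y$, with $\psi=1$ on a neighborhood of it, and then $\varepsilon$ and $\cN$. In the tube we obtain $\frac12\le\dot\vartheta\le2$ and
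\[
dy/d\vartheta=\mathcal A(\vartheta)y+W_{v_t}(\vartheta,y).
\]
Here $W_V$ has Lipschitz constant at most $c_3/C_3$ in $y$, $W_V(\cdot,0)$ is as small as we wish, and $|W_V-W_{V'}|\le C\|V-V'\|$.

The variation of constants formula now gives three facts. By Gronwall's inequality, solutions starting in $|y|\le\bar y/(2C_3)$ remain in the tube. By the contraction principle, each constant $V$ yields a $T^\circ$-periodic solution $y_V(\vartheta)$ in the tube. By Gronwall's inequality again, solutions in the tube satisfy
\begin{equation}\label{iss}
|y-y_V(\vartheta)|\le C\exp(-c_3(\vartheta-\vartheta_0))+C\sup_{[t_0,t]}\|v-V\| ,
\end{equation}
where $\vartheta$ is lifted to $\R$ and $\vartheta_0:=\vartheta(t_0)$.

At some time $t_*\ge1$, all the nominal solutions from $X^\circ\times\{\eta_0\}$ lie in $|y|\le\bar y/(4C_3)$. After shrinking $\varepsilon$ and $\cN$, continuous dependence on $[0,t_*]$ gives Item~1.

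Let $E(V)$ be the maximum of $|e|$ on the orbit $y_V$. The angle $\vartheta$ makes a full turn in time $2T^\circ$, and $h$ is uniformly Lipschitz in the tube. Thus \eqref{iss} gives \eqref{eup} and \eqref{elow} for $t_0\ge t_*$, and enlarging $C_1$ covers $t_0<t_*$. Letting $t\to\infty$ with $v_t\equiv V'$ gives $|E(V)-E(V')|\le C_1\|V-V'\|$. This proves Item~2.

For Item~3, keep $\varepsilon$ fixed and let $F\to F^\circ$. In both spaces, $f\to f^\circ$ in $C^r$ and $h\to h^\circ$ in $C^{r+1}$. Since $b\ne0$, the equations $h(x)=0$ and $\nabla h(x)f(x,u)=0$ determine $\xi$ and $u$ as functions of $(w,\zeta)$ near the nominal orbit. These functions converge in $C^r$ to the nominal ones, and so does the zero dynamics obtained by substituting them.

By Item~2 of Assumption~\ref{ass} and the implicit function theorem, this zero dynamics has a periodic solution near $(w^\circ,\zeta^\circ)$, with period $T_F\to T^\circ$. It yields a $T_F$-periodic solution $(x_F,u_F)$ of \eqref{plant} with $e\equiv0$. Repeated differentiation of the differential equation shows that $u_F(T_F\,\cdot)\to u^\circ(T^\circ\cdot)$ in $C^r(\T)$, where $u^\circ:=h_c^\circ(\eta^\circ,0)$. Define $V$ by
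\[
\varepsilon V^1(\varphi):=u_F(T_F\varphi)-u^\circ(T^\circ\varphi),\qquad\varepsilon V^2:=T^\circ/T_F-1 .
\]
For $\cN$ small enough, $V\in\cB$. Moreover, $(x_F(t),\eta^\circ(T^\circ t/T_F))$ lies in the tube and satisfies the equations \eqref{plant}, \eqref{aux} with $v_t\equiv V$. By \eqref{iss}, $E(V)=0$.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{enc}}\label{a:enc}
Here the constants may depend on $r$ and $\lambda$.

\emph{Item 1.} If $V\in\cB$ realizes $a|k$, Taylor's formula gives $\|U_j-V\|\le C\delta_j^r$ and $\|U_j'\|\le C$ for $j\le k$. Hence $\|U_k-U_{k-1}\|\le C\delta_k^r$ for every code. The function $V_a(\cdot,\tau)$ is a convex combination of the $U_k$ if $\tau>0$, and it is their limit if $\tau=0$. At each $\tau$, at most one $\omega_k$ varies, and it does so at a rate $O(1/\delta_k)$. This proves the claims on $V_a$.

The level-$k$ part of $Z_a$ is $C^1$ and of size $O(\delta_k^{r+1})$. Its gradient is $O(\delta_k^r)$ and has Lipschitz constant $O(\delta_k^{r-1})$. The $\alpha$-H\"older constant of this gradient is therefore $O(\delta_k^{r-\alpha})$, which is summable. So $\nabla Z_a$ is bounded and $\alpha$-H\"older, uniformly in $a$.

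Now fix $p=(\varphi,\tau)$ and two codes $a,a'$.

\emph{Estimates on $Z^0$.} Let $\mathcal P_k$ be the set of endpoints of the transition intervals of levels at most $k$. Since $2\Lambda$ divides $\lambda$, we have $\mathcal P_k\subset\delta_{k+1}\Z$. If $\varphi$ lies in a transition interval $\tilde J$ of level $j>k$, it follows that
\begin{equation}\label{far}
\dist(\varphi,\mathcal P_k)\ge\delta_j/4\ge24M\sigma_{\tilde J}.
\end{equation}
Also, if $\varphi$ lies in $J$ of level $k$, then
\begin{equation}\label{near}
\sigma_J\ge\omega_k\dist(\varphi,\partial J).
\end{equation}
Each level has at most one positive $\sigma_J(p)$. By \eqref{far} and \eqref{near}, these numbers, ordered by level, decrease by a factor of at least $24M$ at each step.

Let $J_0$ be the interval of lowest level with $\sigma_{J_0}>0$ and $a_{J_0}\ne a'_{J_0}$. Summing geometric series gives
\begin{equation}\label{dom}
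\tfrac12\sigma_{J_0}^{r+1}\le\Delta_0\le2M\sigma_{J_0}^{r+1},\quad|\nabla Z_a^0-\nabla Z_{a'}^0|\le C\sigma_{J_0}^r .
\end{equation}
If there is no such interval, both differences vanish.

\emph{Estimates on $Z^1$ and $V$.} The definition of $y_k$ and $U_k$ at $\varphi$ uses two polynomials if $\varphi$ lies in the closed middle half of a transition interval of level $k$, and one polynomial otherwise. Let $j$ be the first active level at which the polynomials used by $a$ and $a'$ are not all the same. If there is none, then $Z^1$, $\nabla Z^1$ and $V$ coincide at $p$ for the two codes. Otherwise, only the levels from $j$ on contribute to the differences, and
\begin{equation}\label{upper}
|\nabla Z_a^1-\nabla Z^1_{a'}|+|V_a-V_{a'}|\le C(\omega_j\delta_j)^r .
\end{equation}
By the choice of $D$, for every $k$ we have
\begin{equation}\label{tail}
\sum_{i>k}D\delta_i^{r+1}\le\delta_k^{r+1}/12 .
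\end{equation}
We claim that
\begin{equation}\label{alt}
\Delta_0\ge c(\omega_j\delta_j)^{r+1}\quad\text{or}\quad\Delta_1\ge\tfrac12(\omega_j\delta_j)^{r+1}.
\end{equation}
Suppose first that $\varphi$ lies in the middle half of an interval $J$ of level $j$ with $a_J\ne a'_J$. Then $\sigma_{J_0}\ge\sigma_J\ge\frac34\omega_jl_j$, and \eqref{dom} gives the first alternative.

In the remaining cases, either one polynomial is used at level $j$, or two are used and the innovations agree. Either way, \emph{each} polynomial used by $a$ differs from the corresponding one of $a'$. The codes use the same polynomials at level $j-1$, unless $j=1$. So the corresponding labels differ by \eqref{hash}, and the two values of $y_j(\varphi)$ are at distance at least $1$ by \eqref{braid}. Higher levels are active only if $\omega_j=1$, and \eqref{tail} gives the second alternative.

\emph{Item 2.} By \eqref{dom}, \eqref{upper} and \eqref{alt}, at a common point $p$ we have
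\begin{gather*}
|\nabla Z_a^0-\nabla Z^0_{a'}|\le C\Delta_0^\alpha,\\
|\nabla Z_a^1-\nabla Z^1_{a'}|+|V_a-V_{a'}|\le C(\Delta_0+\Delta_1)^\alpha .
\end{gather*}
For a fixed code, $Z_a$ is Lipschitz in $p$, and $\nabla Z_a$ and $V_a$ are $\alpha$-H\"older. By the triangle inequality, the identities of Item~2 thus define bounded $\alpha$-H\"older maps on the union of the graphs of the $Z_a^0$, respectively of the $Z_a$. McShane's theorem extends them.

\emph{Item 3.} Put $\varpi_k(\tau):=\min\{1,\min_{i\le k}|2-\tau/\delta_i|\}$. This function is $1/\delta_k$-Lipschitz. It is at most $\omega_i$ for every active level $i\le k$, and it equals $1$ if some level above $k$ is active. Define
\[
\beta_k^0:=\tfrac16\varpi_k\min\{\delta_k,\dist(\varphi,\mathcal P_k)\},\quad\beta_k^1:=6^{-\frac1{r+1}}\varpi_k\delta_k .
\]
These functions are uniformly Lipschitz. We may assume that $\Delta_\iota>0$.

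Let $\iota=0$. If $J_0$ has level above $k$, then $\beta_k^0\ge4M\sigma_{J_0}$ by \eqref{far}, and \eqref{dom} gives $\Delta_0\le B/2$. Otherwise, $\beta_k^0\le\sigma_{J_0}/6$ by \eqref{near}, and \eqref{dom} gives $\Delta_0\ge3B$.

Let $\iota=1$. If $j>k$, then $B=\delta_k^{r+1}/6$, and \eqref{tail} gives $\Delta_1\le B/2$. Otherwise, $(\omega_j\delta_j)^{r+1}\ge6B$, and \eqref{alt} gives one of the other two alternatives.

If the codes coincide on the active levels up to $k$, only the first case can occur, for both values of $\iota$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{uni}}\label{a:uni}
Choose $\varrho_k\in(0,\delta_k^{r+1}]$ smaller than the distance between any two distinct intervals $I_{\mathsf n}$ of a common depth at most $k$. Set
\[
B_k^\iota:=\max\{\varrho_k,(\beta_k^\iota)^{r+1}\}.
\]
These functions are positive and at most $\delta_k^{r+1}$, and their $(r+1)$-th roots are uniformly Lipschitz. We surround the graphs of the $Z_a^\iota$ by cubes of radius $B_k^\iota$, and we make $R$ point inward on all their faces.

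Fix $\iota$ and a coordinate $i$ of $z^\iota$. Let $\mathcal U^\pm$ be the set of points $(p,\theta,z^0)$ if $\iota=0$, or $(p,\theta,Z^0_a(p),z^1)$ if $\iota=1$, such that
\[
z^\iota=Z_a^\iota(p)+B_k^\iota(p)\nu,\qquad|\nu|\le1,\quad\nu_i=\pm1,
\]
for some $k$ and some code $a$ admissible for $(\theta,\tau)$. We claim that a point of $\mathcal U^+$ with radius $B$ and a point of $\mathcal U^-$ with radius $B'$ are at distance at least $cB^*$, where $B^*:=\max\{B,B'\}$.

Suppose first that the two points have the same $p$. Let $\theta,\theta'$ be their parameters, and let $k$ be the index of the larger radius. There are four cases in which the claim is immediate:
\begin{itemize}
\item $\Delta_\iota\le B^*/2$, since then the $i$-th coordinates differ by at least $B+B'-\Delta_\iota\ge B^*/2$;
\item $\Delta_\iota\ge3B^*$, since then the distance is at least $\Delta_\iota-B-B'\ge B^*$;
\item $\iota=1$ and $\Delta_0\ge cB^*$;
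\item $|\theta-\theta'|\ge B^*$.
\end{itemize}
If $B^*=(\beta_k^\iota)^{r+1}$, one of the first three cases holds by Item~3 of Proposition~\ref{enc}. If $B^*=\varrho_k$ and the fourth case fails, then the codes coincide on the active levels up to $k$, and the first case holds.

If the points have different $p$ and $p'$, move the one with the smaller $\tau$ to the base point of the other, keeping $\theta$, $a$, $k$ and $\nu$. Admissibility is preserved when $\tau$ increases. The point and its radius change by at most $C|p-p'|$. The claim follows.

Now define
\[
R^\iota_i:=\dist(\cdot,\mathcal U^+)^\alpha-\dist(\cdot,\mathcal U^-)^\alpha .
\]
This function is $\alpha$-H\"older. It vanishes on the admissible part of the graphs, which lies in the closure of both sets. By the claim, $\pm R_i^\iota\le-cB^\alpha$ at a point of $\mathcal U^\pm$ with radius $B$.

Consider a solution with $z(t_0)=Z(t_0)$, and fix $k$. Suppose that $|z^0-Z^0|$ reaches $B:=B^0_k(p)$ for a first time, say with $z^0-Z^0=B$. The term with $K'$ is nonzero only if $\tau>\frac12$. In that case $Z=0$, so this term points inward. By Item~2 of Proposition~\ref{enc}, at that time
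\[
\tfrac d{dt}(z^0-Z^0)\le(CY-cK)B^\alpha ,
\]
whereas the Dini derivatives of $B^0_k(p(t))$ are at least $-CYB^\alpha$. For $K$ large, independently of $k$, this implies that $z^0-Z^0>B_k^0(p)$ slightly earlier, a contradiction. The opposite face is treated symmetrically. Letting $k\to\infty$ gives $z^0\equiv Z^0$.

Since $z^0\equiv Z^0$, a first contact of $z^1-Z^1$ with a face of the cube of radius $B_k^1(p)$ takes place at a point of the corresponding set $\mathcal U^\pm$. There $|G^1(p,z)-G^1(p,Z)|\le C(B^1_k)^\alpha$. The same argument, applied to the coordinate normal to this face, gives $z^1\equiv Z^1$.\hfill$\blacksquare$

\end{document}
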